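# Small delays in the feedthrough loop of HIGS-based integral resonant controllers: an exact robustness condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** An integral resonant controller (IRC) based on a hybrid integrator-gain system (HIGS) closes a feedthrough $D$ around the HIGS. In the gain mode this is an algebraic loop, and a linear algebraic loop with gain above one is destabilized by arbitrarily small delays. We determine when the HIGS loop survives them. Consider $m$ HIGS with gain matrix $K$, positive integrator frequencies, and a separate delay in each entry of $D$. We show that responses to Lipschitz inputs converge, along subsequences, to delay-free responses if and only if $\det(I-\Theta\circ KD)>0$ for every 0–1 matrix $\Theta$. For symmetric $D\prec K^{-1}$, the same condition is necessary and sufficient for a positive margin against time-varying delays with every minimal, strictly proper negative imaginary (NI) plant satisfying the DC gain condition. In particular, a single-channel HIGS-based IRC with $D<0$ has a positive margin with these plants, however large its inner loop gain. Under the corresponding DC gain condition, a HIGS-based $\mathrm{PII}^2$ resonant controller has a positive margin if and only if its proportional gain satisfies $k_p|D|<1$.

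**Keywords:** hybrid integrator-gain system, integral resonant control, negative imaginary system, algebraic loop, delay margin.

## I. INTRODUCTION

Negative imaginary (NI) systems theory [1], [2] is a framework for controlling lightly damped structures with colocated force actuators and position sensors. It reduces the stability of a positive feedback loop to a condition on the DC loop gain. A standard controller in this theory is the integral resonant controller (IRC) [3], obtained by closing a negative feedthrough $D$ around an integrator.

A hybrid integrator-gain system (HIGS) [4] is an integrator whose output is confined between zero and $k$ times its input. When the constraint is active, it acts as the gain $k$. Existence of solutions and stability for HIGS loops are studied in [5], [6], and sampled-data loops in [7]. Parallel HIGS stabilize strictly proper multivariable NI plants, both in continuous time [8] and in discrete time [9]. Shi and Petersen [10] put a HIGS in place of the integrator of an IRC. They also built a HIGS-based proportional-integral-double-integral resonant controller ($\mathrm{PII}^2\mathrm{RC}$), and gave stabilization results for both.

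This substitution has a side effect. An integrator is strictly proper, but a HIGS in its gain mode is not, so the feedthrough now closes an algebraic loop of gain $k|D|$. For one HIGS, this loop can be eliminated by hand, as in [10]. For coupled HIGS, eliminating it means solving a complementarity problem. If $D$ is part of the plant, the loop is physically present. This leads to the following question: *does the controller still work when its feedthrough loop contains a small delay?*

Linear theory suggests that it does not, since high-frequency loop gain above one causes instability under arbitrarily small delays [11]. In particular, the gain-mode equations $x_i(t)=\sum_jk_iD_{ij}x_j(t-\tau_{ij})$ are exponentially stable for all positive constant delays exactly when $I-\Theta\circ KD$ is nonsingular for all complex $\Theta$ with $|\Theta_{ij}|\le1$ [12, Ch. 9]. For one channel this means $k|D|<1$, whereas the example in [10] has $k|D|=20$. No test that uses only the sector bound can certify such a loop, because it would also certify the linear gain.

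In this paper, we show that for HIGS the unit disc in this criterion is replaced by the interval $[0,1]$. The resulting condition is equivalent to

$$\det(I-\Theta\circ KD)>0\quad\text{for all }\Theta\in\{0,1\}^{m\times m}.\tag{1}$$

For one channel with $D<0$, it always holds. Our results are as follows.

- For any real $D$, (1) is necessary and sufficient for subsequential convergence to delay-free responses under Lipschitz inputs. Necessity already holds for constant delays (Theorem 1).
- Under (1), if all delay-free solutions with a strictly proper linear plant tend to zero, then the loop is exponentially stable for all small time-varying delays (Theorem 2).
- For symmetric $D\prec K^{-1}$, (1) is necessary and sufficient for this robustness with all minimal, strictly proper NI plants satisfying the DC gain condition. The necessity proof uses periodic delays (Theorem 3).
- For the HIGS-based $\mathrm{PII}^2\mathrm{RC}$ with such plants, the exact condition is $k_p|D|<1$ (Theorem 4).

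The mechanism is that the magnitude of a HIGS output can fall quickly but can only rise at a bounded rate. This excludes large fast oscillations. What remains possible is an avalanche, in which a fall in one channel forces falls in others, and (1) excludes exactly this. To our knowledge, delays in a feedthrough loop around HIGS have not been analyzed before. The proofs borrow from the theory of reflection maps [13], Datko's decay argument [14], and Moreau's catching-up scheme [15].

Section II collects preliminaries. Section III introduces the delayed loop and studies its convergence. Section IV treats closed-loop stability, and Section V treats the $\mathrm{PII}^2\mathrm{RC}$. Sections VI and VII contain examples and conclusions.

*Notation:* We write $a^\pm=\max\{\pm a,0\}$. This operation and the relations $\le$, $<$ apply entrywise, while $\prec$, $\preceq$ refer to definiteness. The entrywise product is $\circ$, and $\Theta\circ KD$ means $\Theta\circ(KD)$. The spectral radius is $\rho$, the vector of ones is $\mathbf 1$, and $|x|_P^2=x^TPx$. The sum of the total variations of the components of $x$ on $[s,t]$ is $\operatorname{Var}_{[s,t]}x=\int_s^t|dx|$. The letter $c$ denotes positive constants that may change from line to line.

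## II. PRELIMINARIES

### A. Negative imaginary systems

The plants in this paper have the form

$$\dot z=Az+Bu,\qquad y=Cz,\qquad u,y\in\mathbb R^m,\tag{2}$$

with transfer matrix $G(s)$. As in [10], NI plants have no pole at the origin.

**Lemma 1** [16]**.** A minimal system (2) is NI if and only if $\det A\ne0$ and some $Y=Y^T\succ0$ satisfies $AY+YA^T\preceq0$ and $B=-AYC^T$.

For such a plant, $\zeta=Y^{-1}z-C^Tu$ satisfies $\dot z=AY\zeta$. Hence

$$G(0)=CYC^T,\qquad \tfrac{d}{dt}\big(\tfrac12z^TY^{-1}z\big)-u^T\dot y=\zeta^TAY\zeta\le0.\tag{3}$$

### B. Hybrid integrator-gain systems

A HIGS with input $e$, output $x$, gain $k>0$ and integrator frequency $\omega>0$ keeps $x$ between $0$ and $ke$, and obeys [4]

$$x=ke\ \text{ while } x=ke \text{ and }\omega e^2>ke\dot e,\qquad \dot x=\omega e\ \text{ otherwise}.\tag{4}$$

Delayed signals need not be differentiable, so we use an integrated form of (4). It is Skorokhod's reflection formula, applied to each sign.

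**Definition 1.** For continuous $e$ and $x$, we write $x=\mathcal H(e)$ if, for both signs and all $0\le s\le t$,

$$x^\pm(t)=\min\Big\{x^\pm(s)+\omega\!\int_s^t\!e^\pm,\ \min_{s\le r\le t}\Big(ke^\pm(r)+\omega\!\int_r^t\!e^\pm\Big)\Big\}.\tag{5}$$

Every locally absolutely continuous pair satisfying (4) almost everywhere satisfies (5). Indeed, $\frac d{dt}x^\pm\le\omega e^\pm$ almost everywhere, with equality where $x^\pm<ke^\pm$. The inequality gives "$\le$" in (5). Integrating from the last time at which $x^\pm=ke^\pm$, or from $s$ if there is none, gives equality.

Conversely, let $e$ be continuous and let $x(0)$ lie between $0$ and $ke(0)$. Then (5) with $s=0$ defines a unique $x$, and implies (5) for all $s$. The map $(x(0),e)\mapsto x$ is odd, positively homogeneous, and Lipschitz in the supremum norm on bounded intervals.

**Lemma 2.** Let $x=\mathcal H(e)$ and $s\le t$.

(a) $x$ lies between $0$ and $ke$.

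(b) The functions $x^\pm(t)-\omega\int_0^te^\pm$ are nonincreasing, and $\dot x=\omega e$ on the open set $\{x\ne ke\}$. Hence $x$ has locally bounded variation, and

$$|x(t)|\le|x(s)|+\omega\int_s^t|e|,\tag{6}$$

$$(e-x/k)\,dx=\omega|e|\,|e-x/k|\,dt.\tag{7}$$

(c) For $\sigma=\pm1$, we have $\sigma x(t)\ge\min\{\sigma x(s),\,k\min_{[s,t]}\sigma e\}$.

*Proof.* The choice $r=t$ in (5) gives (a). The first term in (5) gives the monotonicity in (b). If $x^\pm(s)<ke^\pm(s)$, this term is the minimum for $t$ near $s$, which gives the differential equation. Part (c) follows from (5) if $\sigma e\ge0$ on $[s,t]$, and from (a) otherwise. ∎

## III. HIGS-BASED IRC WITH DELAYS

### A. The delayed loop

Consider HIGS $\mathcal H_1,\dots,\mathcal H_m$ with $K=\operatorname{diag}(k_i)$ and $\Omega=\operatorname{diag}(\omega_i)$, and let $D\in\mathbb R^{m\times m}$. The controller with input $w$ and output $x$ is

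$$x_i=\mathcal H_i(e_i),\qquad e_i(t)=w_i(t)+\sum_jD_{ij}\,x_j(t-\tau_{ij}(t)),\qquad t\ge0.\tag{8}$$

The delays are continuous functions with values in $[0,h]$, where $h\le1$. Their rates of change are unrestricted. A solution is a continuous $x$ on $[-h,\infty)$ satisfying (8), and its restriction to $[-h,0]$ is its history. The delay-free loop with $m=1$ and $D<0$ is the HIGS-based IRC of [10].

For strictly positive delays, every history satisfying Lemma 2(a) at $t=0$ has a unique solution, by the method of steps. The same holds in feedback with (2), by Picard iteration on each step. When delays may vanish, we do not assume uniqueness, and our estimates apply to every solution.

For $\sigma\in\{\pm1\}^m$, put $S=\operatorname{diag}(\sigma)$ and $N_\sigma=(SKDS)^+$. The next lemma is a regularity test for an interval matrix, in the spirit of [17].

**Lemma 3.** Condition (1) holds if and only if $\rho(N_\sigma)<1$ for every $\sigma$.

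*Proof.* The determinant is affine in each entry of $\Theta$ and equals one at $\Theta=0$. So (1) holds exactly when it has no zero on $[0,1]^{m\times m}$.

Suppose $v=(\Theta\circ KD)v\ne0$ for such a $\Theta$, and choose $\sigma$ with $Sv\ge0$. Then $Sv\le N_\sigma Sv$, so $\rho(N_\sigma)\ge1$.

Conversely, suppose $\rho(N_\sigma)\ge1$. Let $\Theta_{ij}=1/\rho(N_\sigma)$ where $(N_\sigma)_{ij}>0$, and $\Theta_{ij}=0$ elsewhere. Then $\Theta\circ KD=SN_\sigma S/\rho(N_\sigma)$ has the eigenvalue one, by the Perron–Frobenius theorem. ∎

### B. Convergence as the delays vanish

We state the main estimate for a general step response $R$ of the feedthrough path, since Section V needs this form.

**Lemma 4.** Fix $M>0$, a matrix $\bar D$, and a finite set $\mathcal N$ of nonnegative matrices with spectral radius below one. Let $h>0$ and $x_i=\mathcal H_i(e_i)$ on $[0,T]$, with $|e|\le M$ and

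$$e(t)=w(t)+\bar Dx(t)+\int_0^t\big(R(t,r)-\bar D\big)\,dx(r)+\xi(t).\tag{9}$$

Suppose $w$ is $M$-Lipschitz, each $R(t,\cdot)$ is Borel, and

$$|R(t,r)-\bar D|\le M\exp\big(-\tfrac{t-r}h\big),\qquad|\xi(t)|\le M\big(h+\exp(-\tfrac th)\big).$$

Suppose also that for each $s$ there are $\sigma\in\{\pm1\}^m$ and $N\in\mathcal N$ with

$$\sigma_ie_i(s)\ge0,\qquad k_i\sigma_i\sigma_jR_{ij}(t,r)\le N_{ij}\quad\text{for all }i,j\text{ and }r\le t.\tag{10}$$

Then, for $0\le s\le t\le T$,

$$|e(s)-w(s)-\bar Dx(s)|\le c\,\varepsilon_h(s),\qquad\operatorname{Var}_{[s,t]}x\le c\,\big(t-s+\varepsilon_h(s)\big),\tag{11}$$

where $\varepsilon_h(s)=h+\exp(-s/(ch))$, and $c$ depends only on $M,\bar D,\mathcal N,K,\Omega$.

*Proof.* Define

$$\eta(t)=\exp(-\tfrac th)+\int_0^t\exp\big(-\tfrac{t-r}h\big)\,|dx(r)|.$$

This measures the recent motion of $x$ that has not yet passed through the loop. By (9), $|e-w-\bar Dx|\le c(\eta+h)$.

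***Step 1: bounding the variation.*** Fix $s\le t$, take $\sigma$ and $N$ from (10), and put $\Delta=\eta(s)+h+t-s$. Splitting the integral in (9) at $s$ gives

$$e(r)-e(s)=\int_s^rR(r,r')\,dx(r')+O(\Delta),\qquad r\in[s,t].\tag{12}$$

Since $\sigma_jx_j(s)\ge0$, we can write $\sigma_jx_j(r)=\sigma_jx_j(s)-\lambda_j(r)+\beta_j(r)$, where

$$\lambda_j(r)=\sigma_jx_j(s)+\omega_j\!\int_s^r\!(\sigma_je_j)^+-(\sigma_jx_j)^+(r),$$

$$\beta_j(r)=\omega_j\!\int_s^r\!(\sigma_je_j)^+-(\sigma_jx_j)^-(r).$$

By Lemma 2(b), $\lambda_j$ is nondecreasing, and $\lambda_j(s)=0$. The nonnegative function $(\sigma_jx_j)^-$ starts at zero and rises at rate at most $\omega_jM$. Thus $\beta_j(s)=0$ and $\operatorname{Var}_{[s,t]}\beta_j\le3\omega_jM(t-s)$.

Substituting into (12) and using (10), we obtain

$$k_i\sigma_i\big(e_i(s)-e_i(r)\big)\le(N\lambda(t))_i+c\Delta,\qquad r\in[s,t].$$

Lemma 2(c), together with $\sigma_ix_i(s)\le k_i\sigma_ie_i(s)$, gives

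$$\lambda_i(t)-\beta_i(t)=\sigma_i\big(x_i(s)-x_i(t)\big)\le\max_{r\in[s,t]}k_i\sigma_i\big(e_i(s)-e_i(r)\big).$$

Therefore $\lambda(t)\le N\lambda(t)+c\Delta\mathbf 1$. Since $(I-N)^{-1}\ge0$, it follows that $\lambda(t)=O(\Delta)$. Hence

$$\operatorname{Var}_{[s,t]}x\le c\,\big(\eta(s)+h+t-s\big).\tag{13}$$

***Step 2: decay of $\eta$.*** Both $\eta(t)$ and $h^{-1}\int_s^t\eta$ are at most $\eta(s)+\operatorname{Var}_{[s,t]}x$. By (13), both are at most $c_*(\eta(s)+h+t-s)$ for a constant $c_*$.

Take an integer $n\ge2c_*^2$, and let $t=s+nh$. The integral bound gives some $r\in[s,t]$ with $\eta(r)\le\frac{c_*}n(\eta(s)+(n+1)h)$. The pointwise bound on $[r,t]$ then gives

$$\eta(s+nh)\le\tfrac12\eta(s)+ch.$$

Iterate from $\eta(0)=1$, and use the pointwise bound on the last incomplete step. This yields $\eta(t)\le c(h+2^{-t/(nh)})$, and (11) follows. ∎

**Theorem 1.** Consider the loop (8) with any real $D$. The following are equivalent.

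1. Condition (1) holds.
2. For every locally Lipschitz $w$, every sequence of solutions with uniformly bounded histories and delay bounds $h_n\to0$ has a subsequence that converges, uniformly on compact subsets of $(0,\infty)$, to a delay-free solution.

If (1) fails, then statement 2 fails for a sequence of constant positive delays.

*Proof.* Suppose (1) holds. By (6), (8) and Gronwall's inequality, $x$ and $e$ are bounded on $[0,T]$, uniformly in the delays. Equation (8) has the form (9) with $\bar D=D$ and

$$R_{ij}(t,r)=D_{ij}\ \text{ if } r<t-\tau_{ij}(t),\qquad R_{ij}(t,r)=0\ \text{ otherwise}.$$

The term $\xi$ comes from the history. It is bounded and vanishes for $t\ge h$. By Lemma 3, (10) holds with $\mathcal N=\{N_\sigma\}$.

By (11) and the Arzelà–Ascoli theorem, a subsequence converges locally uniformly on $(0,\infty)$. Its limit $x$ is Lipschitz on each $(0,T]$, so it extends to $t=0$. The corresponding HIGS inputs converge to $w+Dx$, and (5) passes to the limit.

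Now suppose (1) fails. Since a HIGS is odd, we may replace $(x,e,w,D)$ by $(Sx,Se,Sw,SDS)$ and assume that $N=(KD)^+$ has $\rho(N)\ge1$.

We first record an avalanche estimate. Let $1/h$ be an integer and $\alpha>0$. Suppose $\lambda$ vanishes on $[-h^3,0]$ and

$$\lambda(t)\ge\alpha t\mathbf 1+N\lambda(t-h^3),\qquad0\le t\le h.\tag{14}$$

Take $a\ge0$ with $a^TN=\rho(N)a^T$ and $a^T\mathbf 1=1$. Induction gives $a^T\lambda(nh^3)\ge\alpha h^3n(n+1)/2$ for $n\le h^{-2}$. Hence

$$\max_i\lambda_i(h)\ge\alpha/(2h).\tag{15}$$

Choose $\tau_{ij}=h^3$ if $D_{ij}>0$, and $\tau_{ij}=h$ otherwise. Take the history $x=\mathbf 1$ and the input

$$w(t)=(K^{-1}-D)\mathbf 1-(t-1)^+K^{-1}\mathbf 1.$$

Then $x=\mathbf 1$ up to time one. With $\lambda(t)=\mathbf 1-x(1+t)$, we have

$$Ke(1+t)=\mathbf 1-t\mathbf 1-N\lambda(t-h^3),\qquad0\le t\le h.$$

If $x>0$ throughout $[1,1+h]$, then $x\le Ke$ there, so (14) holds with $\alpha=1$. For $h\le1/2$, (15) contradicts $\lambda<\mathbf 1$. Thus some component of $x$ falls from one to zero within time $h$. No subsequence can converge uniformly near $t=1$. ∎

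## IV. STABILITY FOR THE INTERCONNECTION WITH AN NI SYSTEM

We connect (2) and (8) by $u=x$ and $w=y$, and put $\nu(t)=|z(t)|+\max_{[t-h,t]}|u|$.

**Definition 2.** The interconnection has a *positive delay margin* if there are $h_0,c,\mu>0$ such that, for all delays with bound $h\le h_0$, every solution satisfies

$$\nu(t)\le c\exp(-\mu t)\,\nu(0),\qquad t\ge0.\tag{16}$$

### A. General linear plants

**Theorem 2.** Consider any plant (2) and any real $D$ satisfying (1). If every delay-free solution of the interconnection tends to zero, then the interconnection has a positive delay margin.

*Proof.* By (6) and Gronwall's inequality, $\nu(t)\le c\exp(ct)\nu(0)$, uniformly in the delays. We claim that there is an integer $n$ such that, whenever $h\le1/n$, every solution satisfies $\nu(t)\le\nu(0)/2$ at some $t\in[1,n]$.

If not, then by homogeneity there is for each $n$ a solution with $h\le1/n$, $\nu(0)=1$, and $\nu>1/2$ on $[1,n]$. The plant states are uniformly bounded and uniformly Lipschitz on bounded intervals. Lemma 4 therefore applies as in Theorem 1. A subsequence converges to a delay-free solution with $|z(t)|+|u(t)|\ge1/2$ for all $t\ge1$, contrary to the hypothesis.

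The class of delays is invariant under time shifts. We can thus apply the claim repeatedly, with the growth bound between successive halvings, to obtain (16). ∎

### B. The delay-free loop

For the rest of this section, assume

$$D=D^T,\qquad P:=K^{-1}-D\succ0.\tag{17}$$

This includes every symmetric $D\preceq0$. The DC gain condition is $G(0)\prec P$. For $m=1$, it is the condition $\tilde\kappa G(0)<1$ of [10], where $\tilde\kappa=k/(1-kD)$. In the delay-free loop we write

$$g=e-K^{-1}x=y-Px.$$

By Lemma 2(a), $g_i$ lies between $0$ and $e_i$.

**Lemma 5.** Assume (17), and consider the delay-free interconnection.

(a) Every initial state satisfying Lemma 2(a) has a locally Lipschitz solution on $[0,\infty)$.

(b) If the plant is minimal and NI with $G(0)\prec P$, then every solution tends to zero.

*Proof.* (a) Fix a step $\ell>0$. Given $z_n,x_n$, put $e_n=Cz_n+Dx_n$ and $g_n=Cz_n-Px_n$, and set

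$$z_{n+1}=z_n+\ell(Az_n+Bx_n),\qquad a=x_n+\ell\Omega e_n.$$

Let $x_{n+1}$ minimize $\frac12x^TPx-x^TCz_{n+1}$ over the box with opposite corners $0$ and $a$. The optimality condition says that $x_{n+1}$ is the projection of $x_{n+1}+Kg_{n+1}=Ke_{n+1}$ onto this box. By induction, each entry of $x_n$ lies between zero and the corresponding entry of $Ke_n$, and

$$x_{n+1}^\pm=\min\{x_n^\pm+\ell\Omega e_n^\pm,\ Ke_{n+1}^\pm\}.\tag{18}$$

This is an implicit form of the trimodal discrete-time HIGS described in [9].

Let $d=x_{n+1}-a$. Optimality gives $g_{n+1}^Td\ge0$. Entrywise, both $g_n$ and $-d$ have the weak sign of $e_n$, so $g_n^Td\le0$. Subtracting gives

$$d^TPd\le d^T\big(C(z_{n+1}-z_n)-\ell P\Omega e_n\big).$$

Hence $|x_{n+1}-x_n|\le c\ell(|z_n|+|x_n|)$. The linear interpolants are therefore uniformly Lipschitz on bounded intervals, and a subsequence converges as $\ell\to0$. Iterating (18) gives (5) with Riemann sums in place of integrals, so the limit is a solution.

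(b) We use the Lyapunov function of [8], [10], with $P$ in place of the inverse gain:

$$W=\tfrac12z^TY^{-1}z-x^TCz+\tfrac12x^TPx.$$

It is positive definite because $P-CYC^T\succ0$. By (3) and (7),

$$dW\le-g^Tdx=-\sum_i\omega_i|e_i||g_i|\,dt\le-c|g|^2dt.$$

So the solution is bounded, $W$ has a limit $W_\infty$, and $U=\frac12g^TP^{-1}g$ is integrable. Also $dU=g^TP^{-1}dy-g^Tdx\le c\,dt$. A nonnegative integrable function with bounded rate of increase tends to zero, so $g\to0$.

Since $z$ is Lipschitz and $x=P^{-1}(Cz-g)$, some sequence of time shifts converges locally uniformly to a bounded solution on which $x=Ke$ and $W=W_\infty$. On this solution, (6) and Gronwall's inequality show that a component $x_i$ stays at zero once it vanishes. Hence no $x_i$ changes sign.

Let $\bar z,\bar x$ be limits of the averages over $[0,T]$ along a sequence $T\to\infty$. Then $A\bar z+B\bar x=0$, so $P\bar x=C\bar z=G(0)\bar x$, and $\bar x=0$. Because the signs are constant, the averages of $|u|=|x|$ and $|y|=|Px|$ tend to zero along this sequence. Observability gives

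$$\max_{[t,t+1]}|z|\le c\int_t^{t+1}(|u|+|y|),\tag{19}$$

and the right-hand side has infimum zero. Thus $W_\infty=0$. ∎

### C. The exact condition

**Theorem 3.** Consider the controller (8) under assumption (17). The following are equivalent.

1. Condition (1) holds.
2. For every minimal NI plant (2) with $G(0)\prec P$, the interconnection has a positive delay margin.

If (1) fails, there is an undamped single-mode NI plant with $G(0)\prec P$ for which arbitrarily small periodic delays produce an exponentially growing solution.

*Proof.* If (1) holds, apply Lemma 5(b) and Theorem 2.

Suppose (1) fails. As before, assume that $N=(KD)^+$ has $\rho(N)\ge1$. We trigger one avalanche in each half-cycle of a slow oscillator, and show that it supplies more energy than the controller removes.

***Step 1: the plant.*** There is $p>0$ with $v:=Pp>0$. Otherwise Ville's theorem of the alternative would give a nonzero $a\ge0$ with $Pa\le0$, contradicting $P\succ0$. Scale $p$ so that $p^TPp=1/2$. For small $\epsilon>0$, take

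$$\ddot q+\epsilon^2q=\epsilon^2v^Tu,\qquad y=vq.$$

This plant is minimal and NI. Since $v^TP^{-1}v=1/2$, we have $G(0)=vv^T\prec P$. Put $\delta=pq-x$ and $H=\dot q^2/\epsilon^2+q^2/2$. Then

$$\ddot q=-\epsilon^2\big(\tfrac12q+v^T\delta\big),\qquad\dot H=-2\dot q\,v^T\delta.\tag{20}$$

The constants $c,c_0,c_1$ below are independent of $\epsilon$ and $h$.

***Step 2: two delay-free estimates.*** Without delay, $g=P\delta$ and $x^Tg\ge0$. Together with $|v^T\delta|\le|\delta|_P/\sqrt2$, this gives

$$|\delta|_P^2\le q\,v^T\delta\le\tfrac12q^2.\tag{21}$$

On a locally Lipschitz solution, (7) gives

$$\tfrac12\tfrac d{dt}|\delta|_P^2=\dot q\,v^T\delta-\sum_i\omega_i|e_i||g_i|.$$

For an index maximizing $|g_i|$, we have $|\delta|_P\le c|g_i|$ and $p_i|q|\le|x_i|+|\delta_i|\le c|e_i|$. So there is $c_0>0$ such that

$$\tfrac d{dt}|\delta|_P\le|\dot q|-c_0|q|\quad\text{almost everywhere on }\{\delta\ne0\}.\tag{22}$$

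***Step 3: the avalanche.*** Start from $q=1$, $\dot q=-\epsilon$ and $x=p$, so that $H=3/2$. Let $1/h$ be a large integer. Put $\bar\tau_{ij}=h^3$ if $D_{ij}>0$, and $\bar\tau_{ij}=h$ otherwise. Use the delays

$$\tau_{ij}(t)=\min\{t,\bar\tau_{ij},2h-t\}\ \text{ on }[0,2h],\qquad\tau_{ij}=0\ \text{ afterwards}.$$

The delayed terms are constant on $[0,h^3]$, and the method of steps gives a solution on $[0,2h)$. It is bounded, so $x$ has bounded variation by Lemma 2(b), and the solution extends to $2h$. We continue it by Lemma 5(a).

On $[0,1]$, Gronwall's inequality gives $|x|,|e|\le c$ and $|\ddot q|\le c\epsilon^2$. For small $\epsilon$, it follows that $1/2\le q\le1$ and $-2\epsilon\le\dot q\le-\epsilon/2$ there. Put $\lambda=p-x$, extended by zero to negative times. On $[0,h]$,

$$Ke(t)=p-(1-q(t))Kv-N\lambda(t-h^3).$$

If $x>0$ on $[0,h]$, then (14) holds with $\alpha=\frac\epsilon2\min_ik_iv_i$. For $h$ small relative to $\epsilon$, (15) contradicts $\lambda<p$. So some $x_i$ vanishes in $[0,h]$.

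By (6), $|x_i(t)|\le ct$ on $[h,1]$. Hence $\delta_i\ge p_i/4$ on $[h,t_0]$, for some $t_0\in(0,1]$ independent of $\epsilon$ and $h$. By (20) and (21), $\dot H\ge c\epsilon$ on $[2h,t_0]$. On $[0,2h]$, we have $\dot H=O(\epsilon)$. For small $h$, therefore,

$$H(t_0)\ge\tfrac32+c_1\epsilon.$$

***Step 4: the zero crossing.*** After $t_0$, and while $q>0$, (20) and (21) give $\ddot q<0$ and $\dot H\ge0$. So $q$ reaches zero at a time $t_1$, where $\delta=0$ and $H_1:=H(t_1)\ge\frac32+c_1\epsilon$.

Put $b=\epsilon\sqrt{H_1}$ and $L=4/c_0$, and assume $\epsilon L\le1$. The acceleration has the opposite sign to $q$, and $|\ddot q|\le\epsilon^2|q|$. Thus, for $0\le s\le L$,

$$b/2\le-\dot q(t_1+s)\le b,\qquad bs/2\le-q(t_1+s)\le bs.$$

We claim that $\delta=0$ at $t_2=t_1+L$. Otherwise, let $t_1+s_0$ be its last zero before $t_2$. Then (22) gives the contradiction

$$0<|\delta(t_2)|_P\le b\int_{s_0}^L\big(1-\tfrac12c_0s\big)\,ds\le0.$$

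By (21), $|\dot H|\le|q\dot q|$. The loss of $H$ on $[t_1,t_2]$ is therefore at most $q(t_2)^2/2\le\epsilon^2L^2H_1/2$. We fix $\epsilon$ so small that

$$H(t_2)\ge\big(1-\tfrac12\epsilon^2L^2\big)\big(\tfrac32+c_1\epsilon\big)>\tfrac32.$$

***Step 5: repetition.*** At $t_2$, the ratio $\chi=\dot q/q$ lies in $(0,c_0/2]$. While $|\chi|<c_0$, (22) keeps $\delta=0$. Then $H$ is constant and $\dot\chi=-\epsilon^2/2-\chi^2$. Since $\epsilon<c_0$, the ratio reaches $-\epsilon$ at a finite time $T$.

At that time $x=pq$, $\dot q=-\epsilon q$, and $H=\frac32q^2>\frac32$. The state is thus $q(T)$ times the initial state, with $q(T)<-1$. Repeat the delays with period $T$. They never refer to a time before the start of the current period. By homogeneity and oddness, the solution extends with its state multiplied by $q(T)$ in every period. ∎

For $m=1$, condition (1) is $1-kD>0$. This answers the question for the controller of [10].

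**Corollary 1.** Consider a minimal SISO NI plant (2) and a HIGS-based IRC with $k,\omega>0$, $D<0$ and $\tilde\kappa G(0)<1$. The interconnection has a positive delay margin, whatever the value of $k|D|$.

## V. HIGS-BASED $\mathrm{PII}^2\mathrm{RC}$ WITH A DELAY

With a delay in its feedthrough, the HIGS-based $\mathrm{PII}^2\mathrm{RC}$ of [10] is

$$\begin{gathered}e(t)=y(t)+Du(t-\tau(t)),\qquad u=k_pe+x_1+x_3,\\ x_1=\mathcal H_1(e),\qquad x_2=\mathcal H_2(e),\qquad x_3=\mathcal H_3(x_2),\end{gathered}\tag{23}$$

where $k_p>0$ and $D<0$. The history is now that of the continuous signal $u$. Put $\kappa=k_p+k_1+k_2k_3$. By Lemma 2(a), $u$ and all $x_i$ have the weak sign of $e$, and

$$k_p|e|\le|u|\le\kappa|e|.\tag{24}$$

Thus all controller states are bounded by a multiple of $\nu$, and Definition 2 applies unchanged.

**Theorem 4.** Consider a minimal SISO NI plant (2) and the controller (23), with $G(0)+D<1/\kappa$. The interconnection has a positive delay margin if and only if $k_p|D|<1$. If $k_p|D|\ge1$, then no estimate (16) holds for any constant delay $h>0$.

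*Proof.* Put $\theta=k_p|D|$.

***Case 1: $\theta<1$.*** Let $\phi=x_1+x_3$. We have $|u(t)|\le\theta\max_{[-h,t]}|u|+k_p|y(t)|+|\phi(t)|$. With (6) and Gronwall's inequality, this gives $\nu(t)\le c\exp(ct)\nu(0)$, uniformly in the delay.

We next verify Lemma 4 on bounded intervals, for solutions with $\nu(0)\le1$. Put $t_0=t$ and $t_{n+1}=(t_n-\tau(t_n))^+$. The relation

$$e(t_n)=y(t_n)+D\phi(t_{n+1})-\theta e(t_{n+1})$$

is exact when $(n+1)h\le t$, and has a bounded error otherwise. Multiply it by $(-\theta)^n$ and sum over $n\ge0$. With $\gamma=1/(1+\theta)$ and $t-t_n\le nh$, we obtain

$$e(t)=\gamma y(t)+\gamma D\phi(t)+\int_0^t\big(R_0(t,r)-\gamma D\big)\,d\phi(r)+O(h+\theta^{t/h}),$$

where

$$R_0(t,r)=D\sum_{n\ge0:\ t_{n+1}>r}(-\theta)^n.$$

The sum runs over an initial segment of the nonnegative integers, so it lies in $[0,1]$. Hence $R_0\le0$. The segment contains every $n$ with $(n+1)h<t-r$, so $R_0-\gamma D=O(\theta^{(t-r)/h})$.

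This is (9) for the input vector $(e,e,x_2)$, with $w=\gamma(y,y,0)$ and with $h$ replaced by $h/\ln(1/\theta)$. The three inputs have a common weak sign, so we may take all $\sigma_i$ equal in (10). The only positive entry of $R$ is $R_{32}=1$, so $N$ can be chosen nilpotent. Thus Lemma 4 applies. The proof of Theorem 2 now gives (16), provided all delay-free solutions tend to zero.

To check this, consider

$$V=\tfrac12\Big(k_pe^2+\frac{x_1^2}{k_1}+\frac{x_3^2}{k_2k_3}\Big),\qquad W=\tfrac12z^TY^{-1}z-uy-\tfrac12Du^2+V.$$

The Cauchy–Schwarz inequality gives $V\ge u^2/(2\kappa)$. By the DC gain assumption and (24), $W$ is bounded above and below by positive multiples of $|z|^2+u^2$. By (3),

$$dW\le dV-e\,du=-\Big(e-\frac{x_1}{k_1}\Big)dx_1-\Big(e-\frac{x_3}{k_2k_3}\Big)dx_3.$$

The last term, including its sign, is nonpositive. To see this, take a time with $x_3\ne k_2k_3e$, and by symmetry assume $e>0$. If $x_3<k_3x_2$, then $\dot x_3=\omega_3x_2\ge0$ nearby. Otherwise $x_2<k_2e$, so $x_2$ increases nearby, and $x_3$ is nondecreasing there by Lemma 2(c). Hence (7) gives $dW\le-\omega_1(e-x_1/k_1)^2dt$.

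The solution is therefore bounded. Lemma 4, applied on shifted intervals with $h\to0$, shows that it is uniformly Lipschitz. A sequence of its shifts converges to a solution with $x_1=k_1e$ and $W=W_\infty$. As in Lemma 5(b), $e$ does not change sign on this solution, say $e\ge0$. Its limiting averages satisfy

$$0\le\bar u\le\kappa\bar e=\kappa(G(0)+D)\bar u,$$

so $\bar u=\bar e=0$. Since $y=e-Du$, (19) gives $W_\infty=0$.

***Case 2: $\theta\ge1$.*** Fix a constant delay $h$, and take $z(0)=0$ and $x(0)=0$. Let the history of $u$ be a triangular pulse of height one and width $\ell<h$, centered at $-h/2$. Then $\nu(0)=1$. By (24),

$$\theta|u(t-h)|-k_p|y(t)|\le|u(t)|\le\kappa\big(|y(t)|+|D|\,|u(t-h)|\big).$$

Fix $n\ge1$. On $[0,nh]$, we have $|y(t)|\le c\int_0^t|u|$. The upper bound on $|u|$ and Gronwall's inequality, applied on successive delay intervals, give $\int_0^{nh}|u|=O(\ell)$. Hence $y=O(\ell)$ on $[0,nh]$.

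The lower bound now gives $|u(nh-h/2)|\ge\theta^n-O(\ell)$. So for every $n$ there is a solution with $\nu(0)=1$ and $\nu(nh)\ge1/2$. This excludes (16). ∎

## VI. EXAMPLES

First consider the mass-spring example of [10], with $G(s)=1/(s^2+1)$, $\omega=0.5$, $k=20$ and $D=-1$. With a constant delay $h$, the gain mode has the characteristic equation

$$1+20\exp(-sh)=\frac{20}{s^2+1}.$$

It has infinitely many roots with real parts approaching $(\ln20)/h$, so this mode becomes more unstable as the delay shrinks. However, $P=21/20>G(0)$. By Corollary 1, the hybrid loop is exponentially stable for all sufficiently small $h$, with constants independent of $h$.

Next take $m\ge2$ channels with $K=kI$. Let $D$ have diagonal entries $-a$ and off-diagonal entries $-b$, where $a>b>0$. Then $D\prec0$, so by Lemma 5 the delay-free controller stabilizes every minimal NI plant (2) with $G(0)\prec P$.

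The matrix $N_\sigma$ is $kb$ times the adjacency matrix of the complete bipartite graph joining channels of opposite sign. If the two classes have sizes $m_+$ and $m_-$, its spectral radius is $kb\sqrt{m_+m_-}$. By Theorem 3, all these interconnections have a positive delay margin exactly when

$$kb\sqrt{\lfloor m^2/4\rfloor}<1.$$

The diagonal entry $a$ plays no role. In comparison, the delayed linear gain loop requires $k(a+(m-1)b)<1$.

## VII. CONCLUSION

The algebraic loop in a HIGS-based IRC tolerates small independent delays exactly when it keeps a positive determinant after any set of entries of $D$ is switched off. For symmetric $D\prec K^{-1}$, this condition also characterizes a positive delay margin with all minimal, strictly proper NI plants satisfying the DC gain condition. It is automatic for a single channel with negative feedthrough. For the HIGS-based $\mathrm{PII}^2\mathrm{RC}$, the only additional restriction is on the linear proportional path.

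Our proofs do not give a numerical value for the margin, which may depend on the plant. The destabilizing delays in Theorem 3 vary with time, and we have not shown that constant delays always suffice there. The exact condition when all entries of $D$ share one delay also remains open.

## REFERENCES

[1] A. Lanzon and I. R. Petersen, "Stability robustness of a feedback interconnection of systems with negative imaginary frequency response," *IEEE Trans. Autom. Control*, vol. 53, 2008.

[2] I. R. Petersen and A. Lanzon, "Feedback control of negative-imaginary systems," *IEEE Control Syst. Mag.*, vol. 30, 2010.

[3] S. S. Aphale, A. J. Fleming, and S. O. R. Moheimani, "Integral resonant control of collocated smart structures," *Smart Mater. Struct.*, vol. 16, 2007.

[4] D. A. Deenen, M. F. Heertjes, W. P. M. H. Heemels, and H. Nijmeijer, "Hybrid integrator design for enhanced tracking in motion control," *Proc. American Control Conf.*, 2017.

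[5] D. A. Deenen et al., "Projection-based integrators for improved motion control: Formalization, well-posedness and stability of hybrid integrator-gain systems," *Automatica*, vol. 133, 2021.

[6] W. P. M. H. Heemels and A. Tanwani, "Existence and completeness of solutions to extended projected dynamical systems and sector-bounded projection-based controllers," *IEEE Control Syst. Lett.*, vol. 7, 2023.

[7] B. Sharif, D. W. T. Alferink, M. F. Heertjes, H. Nijmeijer, and W. P. M. H. Heemels, "Analysis of sampled-data hybrid integrator-gain systems: A discrete-time approach," *Automatica*, 2024.

[8] K. Shi, N. Nikooienejad, I. R. Petersen, and S. O. R. Moheimani, "Negative imaginary control using hybrid integrator-gain systems: Application to MEMS nanopositioner," arXiv:2310.15828, 2023.

[9] K. Shi, D. Dadkhah, I. R. Petersen, and S. O. R. Moheimani, "Digital control of negative imaginary systems using discrete-time multi-HIGS: Application to a dual-stage MEMS force sensor," arXiv:2604.10176, 2026.

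[10] K. Shi and I. R. Petersen, "Hybrid integrator-gain system based integral resonant controllers for negative imaginary systems," arXiv:2403.15140, 2024.

[11] H. Logemann, R. Rebarber, and G. Weiss, "Conditions for robustness and nonrobustness of the stability of feedback systems with respect to small delays in the feedback loop," *SIAM J. Control Optim.*, vol. 34, 1996.

[12] J. K. Hale and S. M. Verduyn Lunel, *Introduction to Functional Differential Equations*. Springer, 1993.

[13] J. M. Harrison and M. I. Reiman, "Reflected Brownian motion on an orthant," *Ann. Probab.*, vol. 9, 1981.

[14] R. Datko, "Extending a theorem of A. M. Liapunov to Hilbert space," *J. Math. Anal. Appl.*, vol. 32, 1970.

[15] J. J. Moreau, "Evolution problem associated with a moving convex set in a Hilbert space," *J. Differential Equations*, vol. 26, 1977.

[16] J. Xiong, I. R. Petersen, and A. Lanzon, "A negative imaginary lemma and the stability of interconnections of linear negative imaginary systems," *IEEE Trans. Autom. Control*, vol. 55, 2010.

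[17] J. Rohn, "Systems of linear interval equations," *Linear Algebra Appl.*, vol. 126, 1989.
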